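\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\mean}[1]{\overline{#1}}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\title{No gain of entrainment in the stochastic TASEP with sufficiently slow initiation or with a single modulated end}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The totally asymmetric simple exclusion process (TASEP) on $n$ sites is the standard stochastic model of mRNA translation. It has a gain of entrainment (GOE) if periodic rates give a larger average production rate than constant rates with the same means. Its mean-field approximation, the ribosome flow model, never has a GOE. We prove two global results for the stochastic process itself, for every $n$ and site-dependent rates. First, fix $n$ and the mean elongation and exit rates. If the mean initiation rate is below a positive threshold depending only on these data, then no periodic modulation of the $n+1$ rates gives a GOE, whatever its period and amplitude. Production strictly decreases unless the modulation is a change of time. Second, without any smallness assumption, the expected production is a concave functional of the time-dependent initiation rate, and separately of the exit rate. Hence there is no GOE when one end is modulated and all other rates are constant. This also proves Ross's loss conjecture for series of exponential single-server stations with finite buffers and a bounded arrival intensity. Both results rest on the fact that the particle count is, up to a constant, a matroid rank function of the attempt times at either end.
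\end{abstract}

\section{Introduction}

In the totally asymmetric simple exclusion process (TASEP), particles enter a chain of $n$ sites, hop at random times to the next site if it is vacant, and leave at the far end. The model was introduced to describe ribosomes on an mRNA molecule~\cite{MGP}. The exit current is then the protein production rate. The steady state is known when all internal rates are equal~\cite{DEHP}. For site-dependent rates one relies on approximations, such as power series in the initiation rate~\cite{SRC}, or on the mean-field equations known as the ribosome flow model (RFM)~\cite{RFM}.

Both models entrain to periodic rates. For TASEP this means that the distribution of the configuration converges to a unique periodic solution of the master equation~\cite{MGK}. Ofir, Kriecherbauer, Gr\"une and Margaliot~\cite{OKGM} asked whether entrainment can increase production. They speak of a \emph{gain of entrainment} (GOE) when periodic rates give a larger average output than their time averages do. They excluded a GOE in the RFM in several cases, with emphasis on control at the ends of the chain, since translation is regulated mainly at initiation. They conjectured that the RFM never has a GOE, and asked whether such conclusions survive in the presence of noise.

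The conjecture was proved by Massas and Margaliot~\cite{MM}. Zhou~\cite{Zhou} extended it to a class of nonlinear exclusion laws and showed that it fails for others. These proofs use the closed equations for the $n$ densities. In TASEP the equations for the densities do not close, except for $n=1$, where the two models agree and there is no GOE~\cite{Katriel,OKGM}. For irreducible master equations, Ref.~\cite{KKGM} shows that the GOE vanishes to first order in the amplitude, which leaves its sign open. Periodic boundary driving of homogeneous exclusion processes was studied by simulation and hydrodynamics in~\cite{PSS}.

A related question is older. Ross~\cite{Ross} conjectured that a fluctuating Poisson arrival intensity makes a single-server queue perform worse than a constant intensity with the same mean. Rolski~\cite{Rolski} proved this for the mean delay. For the fraction of customers lost at a finite buffer, there are positive results for one exponential server without waiting room~\cite{FR,Katriel}, but Heyman~\cite{Heyman} showed that the conjecture fails in general.

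Here we treat the stochastic model for every $n$. Theorem~\ref{thm:slow} shows that the conjecture of~\cite{OKGM} holds for TASEP itself, for arbitrary periodic control of all the rates, when the mean initiation rate is small enough. The threshold depends on $n$ and on the other mean rates, but not on the control. Theorem~\ref{thm:end} shows that the expected production is concave in the rate function at either end. This excludes a GOE, for all mean rates, when only one end is modulated. Example~\ref{exa:two} shows that restrictions of this kind are necessary. We know of no earlier global result on the sign of the GOE in TASEP with general $n$.

Our approach has two parts. The first is pathwise: the particle count is, up to a constant, a matroid rank function of the attempt times at one end. Concavity then follows by an argument of Dughmi, Roughgarden and Yan~\cite{DRY} from auction theory. The second part builds the chain one site at a time, so that each rate in turn is an exit rate. If the mean initiation rate is $\alpha$, then a mismatch between the rates on the two sides of site $k$ costs order $\alpha^{k+1}$. The later sites can recover only a fraction $O(\alpha)$ of this cost.

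Section~\ref{sec:pre} defines the model and the GOE. Section~\ref{sec:main} states and proves the results, and Section~\ref{sec:dis} discusses their scope.

\section{Preliminaries}\label{sec:pre}

\subsection{TASEP with Time-Varying Rates}

A configuration is a vector $x\in\{0,1\}^n$. There are $n+1$ independent Poisson clocks, and clock $i$ has intensity $u_i(t)$. When clock $i$ rings, a particle moves from site $i$ to site $i+1$, provided that site $i$ holds a particle and site $i+1$ has room. Site $0$ is an unlimited source and site $n+1$ is an unlimited sink. Thus $u_0$ is the initiation rate and $u_n$ is the exit rate. Let $N(t)$ be the number of exits in $[0,t]$.

Where we say so, we allow site $i$ to hold up to $K_i$ particles. This is a series of exponential single-server stations, in which a server is idle while the next station is full and arrivals to a full first station are lost. Otherwise all capacities $K_i$ equal one.

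The \emph{height} $h_i(t)$, $0\le i\le n$, is the number of jumps from site $i$ to site $i+1$ in $[0,t]$, plus the initial number of particles in sites $i+1,\dots,n$. Then $x_i=h_{i-1}-h_i$ and $h_n=N$. A ring of clock $i$ applies the map $\sigma_i$ that replaces $h_i$ by
\begin{equation}\label{eq:sigma}
\min\{h_i+1,\;h_{i-1},\;h_{i+1}+K_{i+1}\},
\end{equation}
where the terms with $h_{-1}$ and $h_{n+1}$ are omitted. As an auxiliary device we also use \emph{resets}, $\sigma_*h:=(h_0,\dots,h_0)$, which empty the chain.

For $i\in\{0,\dots,n,*\}$ let $(L_iV)(h):=V(\sigma_ih)-V(h)$. If $V$ is a function of $x$, or $h_0$ plus such a function, then $L_iV$ is a function of $x$. We write functions of $x$ as column vectors and distributions as row vectors, so the master equation is
\[
\dot p=pL(t),\qquad L(t)=\sum_{i=0}^n u_i(t)L_i .
\]
With unit capacities, $L_i^2=-L_i$. Also, $L_iL_j=L_jL_i$ when $|i-j|\ge2$.

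\subsection{Gain of Entrainment in TASEP}

A \emph{control} consists of positive, continuous, $T$-periodic rates $u_0,\dots,u_n$. A bar denotes the average over a period. We write
\[
u_i=\mean u_i v_i,\qquad \alpha:=\mean u_0,\qquad M_i:=\mean u_iL_i,
\]
and call $v_i$ the \emph{profile} of $u_i$. For every control, the distribution of $x(t)$ converges to a unique $T$-periodic solution of the master equation~\cite{MGK}. Hence
\[
R_P:=\lim_{t\to\infty}\frac{\E N(t)}{t}=\lim_{t\to\infty}\frac{\E h_0(t)}{t}
\]
exists and does not depend on the initial state. Let $R_C$ be the same limit for the constant rates $\mean u_i$. The control has a GOE if $R_P>R_C$.

We use two symmetries. Reflecting the chain and exchanging particles with vacancies exchanges $u_i$ and $u_{n-i}$. If $s$ is any profile, then the time change $\tau=\int_0^ts$ replaces each $v_i$ by $v_i/s$ and preserves $T$, the mean rates and $R_P$. In particular, $R_P=R_C$ if all profiles coincide.

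To measure the mismatch of the profiles at site $j\in\{1,\dots,n\}$, let $g_j:=(v_{j-1}+v_j)/2$ and
\begin{equation}\label{eq:y}
y_j(t):=\mean u_j\int_t^\infty v_{j-1}(t')\,e^{-\mean u_j\int_t^{t'}g_j}\diff t',\qquad
z_j:=y_j-1,\qquad B_j:=\mean{g_jz_j^2}.
\end{equation}
Then $y_j$ is the unique periodic solution of $\dot y_j=\mean u_j(g_jy_j-v_{j-1})$, that is,
\begin{equation}\label{eq:diff}
v_j-v_{j-1}=2\dot z_j/\mean u_j-2g_jz_j .
\end{equation}
Since $v_{j-1}\le2g_j$, we have $|z_j|\le1$. The number $B_j\ge0$ is invariant under time changes, and $B_j=0$ if and only if $v_j\equiv v_{j-1}$. Averaging $\dot y_j$ and $y_j\dot y_j$ gives $\mean{g_jy_j}=1$ and $\mean{g_jy_j^2}=\mean{v_{j-1}y_j}$. Therefore
\begin{equation}\label{eq:B}
B_j=\mean{v_{j-1}y_j}-1 .
\end{equation}
Identities of this type appear in the one-site analyses of~\cite{Katriel,OKGM}.

\section{Main Results}\label{sec:main}

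\begin{theorem}\label{thm:slow}
Fix $n\ge1$ and $\mean u_1,\dots,\mean u_n>0$. There are $\alpha_0,c_0>0$, depending only on these data, with the following property. For every $T>0$ and every $T$-periodic control with these means and with $\mean u_0=\alpha\le\alpha_0$,
\begin{equation}\label{eq:main}
R_C-R_P\ \ge\ c_0\sum_{k=1}^n\alpha^{k+1}B_k .
\end{equation}
In particular there is no GOE, and $R_P=R_C$ if and only if $v_0\equiv v_1\equiv\dots\equiv v_n$.
\end{theorem}

\begin{theorem}\label{thm:end}
Consider a chain with any $n\ge1$, any finite capacities, a fixed initial state, and bounded measurable nonnegative rates. Fix $i\in\{0,n\}$, $t>0$, and a nondecreasing concave function $\varphi:\{0,1,2,\dots\}\to\mathbb R$.
\begin{enumerate}[(I)]
\item With the other rates fixed, $\E\varphi(N(t))$ is a concave functional of $u_i(\cdot)$.
\item Let $u_i(\cdot)$ be random, uniformly bounded and independent of the other clocks. Replacing it by the deterministic rate $\E u_i(\cdot)$ does not decrease $\E\varphi(N(t))$.
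\item For a control in which all rates except $u_i$ are constant, $R_P\le R_C$. With unit capacities, equality holds only if $u_i$ is constant.
\end{enumerate}
\end{theorem}

We comment on these statements before proving them. Theorem~\ref{thm:slow} puts no bound on the period or on the peak rates. It covers controls that nearly close a site for so long that a full traffic jam forms behind it. For this reason it does not follow from expanding $R_P$ in powers of $\alpha$ for a fixed control. By symmetry, the same conclusion holds when the mean exit rate is small enough and the other means are fixed.

By assertion (I) of Theorem~\ref{thm:end}, choosing the best initiation schedule under a budget is a convex problem, even when the elongation rates vary in time. Assertion (II) gives Ross's loss conjecture for these chains: if the service rates are positive constants and the arrival intensity is stationary, bounded and independent of the services, then the long-run rate of lost customers is at least that for Poisson arrivals with the same mean. Indeed, the expected number of arrivals is the same, and the number accepted differs from $N(t)$ by at most $\sum K_i$. Concavity in the buffer sizes is a different property, proved in~\cite{AT}.

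The proofs occupy the rest of this section. Throughout, $c$ and $C$ are positive constants that depend only on $n$ and $\mean u_1,\dots,\mean u_n$, and may change from line to line. The same applies to the constants in $O(\cdot)$, unless stated otherwise.

We start from the classical min-plus description of blocking systems (see, e.g., \cite{BCOQ}). Let $\kappa_j:=K_1+\dots+K_j$, $\kappa_0:=0$, and $d(l,j):=(\kappa_l-\kappa_j)^+$. Every height vector satisfies $h_j=\min_l\{h_l+d(l,j)\}$. By~\eqref{eq:sigma}, each event acts as
\[
h_j\mapsto\min_{0\le l\le n}\{h_l+w(l)+d(l,j)\}.
\]
The penalty is $w(l)=\one\{l=i\}$ for a ring of clock $i$. For a reset, $w(0)=0$ and $w(l)=\infty$ for $l\ne0$. An event with $w\equiv0$ does nothing. If the events in $[0,t]$ have penalties $w_1,\dots,w_m$, in this order, then
\begin{equation}\label{eq:path}
h_j(t)=\min_{\ell_0,\dots,\ell_m:\ \ell_m=j}\Big\{h_{\ell_0}(0)+\sum_{r=1}^m\big(w_r(\ell_{r-1})+d(\ell_{r-1},\ell_r)\big)\Big\}.
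\end{equation}

The \emph{$k$-chain} is the system with sites $1,\dots,k$ only, in which clock $k$ is the exit clock. We denote its heights by $h^{(k)}$. In the $0$-chain, $h_0^{(0)}$ counts the rings of clock $0$. Starting empty, $h^{(k)}$ is given by~\eqref{eq:path} with the paths restricted to $\{0,\dots,k\}$.

The next result compares systems by exchanging pieces of optimal paths.

\begin{proposition}\label{prop:path}
\begin{enumerate}[(a)]
\item Allow any finite capacities. Fix $i\in\{0,n\}$, an index $j$, and all resets and rings of clocks other than $i$ in $[0,t]$. Let $F(A):=h_j(t)$ when $A$ is the finite set of ring times of clock $i$, distinct from the other event times. Adding a point to $A$ increases $F$ by $0$ or $1$, and
\begin{equation}\label{eq:sub}
F(A\cup A')+F(A\cap A')\le F(A)+F(A').
\end{equation}
\item Start the $(k-1)$-chain and the $k$-chain empty, and drive them by the same events. Then $h_0^{(k-1)}(t)-h_0^{(k)}(t)\ge0$. With or without resets, this difference is zero if clock $0$ rings at most $k$ times. The difference with resets is at most the difference without them.
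\end{enumerate}
\end{proposition}

\begin{proof}
Consider replacing two paths $\ell,\ell'$ by their pointwise minimum $\ell\wedge\ell'$ and maximum $\ell\vee\ell'$. This preserves the sum of the initial terms and the sum of any penalty that both paths face. It does not increase the sum of the terms $d$, because $d(l,j)$ is a convex function of $\kappa_l-\kappa_j$.

(a) An extra ring increases the cost of every path by $0$ or $1$, which gives the first claim. Use a common list of events for $A$ and $A'$, with penalty zero for absent rings. Let $\ell$ and $\ell'$ be optimal for $A$ and $A'$. If $i=n$, use $\ell\wedge\ell'$ for $A\cup A'$ and $\ell\vee\ell'$ for $A\cap A'$. At a ring in $A\setminus A'$, the path $\ell\wedge\ell'$ is at $n$ only if $\ell$ is, so the total penalty does not increase. The same holds for $A'\setminus A$. This proves~\eqref{eq:sub}. If $i=0$, exchange the minimum and the maximum.

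(b) Restricting the paths cannot decrease the minimum. A path that visits $k$ and ends at $0$ costs at least $k$, whereas the path $\ell\equiv0$ costs the number of rings of clock $0$. This gives the first two claims. For the last, let $\ell$ be optimal for the $(k-1)$-chain without resets and $\ell'$ for the $k$-chain with resets. Use $\ell\wedge\ell'$ for the $(k-1)$-chain with resets, and $\ell\vee\ell'$ for the $k$-chain without resets. The total cost does not increase.
\end{proof}

Part (a) says that $F-F(\emptyset)$ is a matroid rank function. Given $A$, call a time $s$ \emph{useful} if $F(A\cup\{s\})=F(A)+1$. For useful times write $s\sim s'$ if $F(A\cup\{s,s'\})=F(A)+1$. If $s\sim s'\sim s''$, then~\eqref{eq:sub} gives $F(A\cup\{s,s',s''\})=F(A)+1$, so $s\sim s''$. Thus $\sim$ is an equivalence relation. Since $F$ depends only on the order of the events, each class is either a single point or a union of gaps between events. Let $\mathcal P$ be the finite collection of classes of the second kind.

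The following identity is a continuous-time form of the argument in~\cite[Section~4.3]{DRY}.

\begin{proposition}\label{prop:taylor}
Let $f(u):=\E F(A)$, where clock $i$ has intensity $u$ and the other events are generated by independent clocks. For bounded nonnegative intensities $u$ and $u+\delta$,
\begin{equation}\label{eq:taylor}
f(u+\delta)=f(u)+\int_0^t\delta(s)\,\mathbb P_u(s\text{ is useful})\diff s
-\int_0^1(1-\theta)\,\E_{u+\theta\delta}\sum_{I\in\mathcal P}\Big(\int_I\delta\Big)^2\diff\theta .
\end{equation}
In particular, $f$ is concave.
\end{proposition}

\begin{proof}
Condition on the other events. Then
\[
f(u)=e^{-\int u}\sum_{m\ge0}\frac1{m!}\int_{[0,t]^m}F(\{s_1,\dots,s_m\})\prod_{r=1}^m u(s_r)\diff s_r .
\]
Since $0\le F(A)-F(\emptyset)\le|A|$, we may differentiate term by term. Put $D_sF(A):=F(A\cup\{s\})-F(A)$. The first two derivatives of $f(u+\theta\delta)$ in $\theta$ are
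\[
\int\delta(s)\,\E_{u+\theta\delta}D_sF\diff s
\quad\text{and}\quad
\iint\delta(s)\delta(s')\,\E_{u+\theta\delta}D_sD_{s'}F\diff s\diff s' .
\]
By Proposition~\ref{prop:path}(a), $D_sD_{s'}F$ equals $-1$ if $s$ and $s'$ are useful and equivalent, and equals $0$ otherwise. Taylor's formula gives~\eqref{eq:taylor}.
\end{proof}

The next result bounds the last term of~\eqref{eq:taylor} from below, with the power of $\alpha$ that Theorem~\ref{thm:slow} requires. We use the following observation twice. Divide a unit time interval into $k^2$ equal parts. If clock $0$ is silent and each of the clocks $1,\dots,k$ rings in each part, then the $k$-chain ends empty. Indeed, a jump occurs in each part unless the chain is empty, and at most $k(k+1)/2\le k^2$ jumps are possible. We call such an interval \emph{clearing}.

\begin{proposition}\label{prop:loss}
In the $k$-chain, let $u_0\equiv\alpha$ and $u_i\equiv\mean u_i$ for $1\le i<k$. Let $u_k=\mean u_kg$ for a profile $g\ge1/2$. Then
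\[
R_C-R_P\ge c\,\alpha^{k+1}e^{-7\alpha}\,b(g),\qquad
b(g):=\mean u_k\int_0^\infty\mean{e^{-\mean u_k\int_t^{t+r}g}}\diff r-1,
\]
where the bar averages over $t$.
\end{proposition}

By~\eqref{eq:y} and~\eqref{eq:B}, $b(g_k)=B_k$ whenever $v_{k-1}\equiv1$.

\begin{proof}
Apply~\eqref{eq:taylor} to the exit clock, with $F=h_0(t)$, $u\equiv\mean u_k$ and $\delta=\mean u_k(g-1)$. Let $a<a'$ be two rings of clock $k-1$ in $[2,t-2]$ with $1\le a'-a\le3$. Consider the following event.
\begin{enumerate}[(i)]
\item The intervals $[a-2,a-1]$ and $[a'+1,a'+2]$ are clearing.
\item In $(a-1,a'+1)$ the rings of clocks $0,\dots,k-1$ are exactly the following, in order. First come $0,1,\dots,k-1$, the last at time $a$. Then come the blocks $(0,1,\dots,j)$ for $j=k-2,\dots,0$. Finally come $k-1,k-2,\dots,0$, the first at time $a'$.
\item The exit clock is silent in $(a,a')$.
\end{enumerate}
Under (i) and (ii), a particle reaches site $k$ at time $a$, and $k-1$ further particles line up behind it. The last ring of clock $0$ in (ii) succeeds if and only if the exit clock rings in $(a,a')$. The chain is empty at times $a-1$ and $a'+2$, even if exit rings are added. So for every finite $A'\supseteq A$,
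\[
F(A')=F\big(A'\setminus(a,a')\big)+\one\{A'\cap(a,a')\ne\emptyset\}.
\]
Together with (iii), this shows that $(a,a')\in\mathcal P$.

The event prescribes exactly $k+1$ rings of clock $0$ in an interval of length at most $7$. The exit intensity $u+\theta\delta$ is at least $\mean u_k/2$. Put $X_r(a):=\int_a^{a+r}\delta$. By the Mecke formula for Poisson processes~\cite{LP}, pairs $(a,a+r)$ that satisfy (i)--(iii) occur with intensity at least
\[
c\,\alpha^{k+1}e^{-7\alpha}e^{-\theta X_r(a)}\diff a\diff r .
\]
Each contributes $X_r(a)^2$ to the sum in~\eqref{eq:taylor}, and
\[
\int_0^1(1-\theta)X^2e^{-\theta X}\diff\theta=e^{-X}-1+X=:\psi(X).
\]
Now average~\eqref{eq:taylor} over all time shifts of $g$. The linear term vanishes. Dividing by $t$ and letting $t\to\infty$ gives
\begin{equation}\label{eq:psi}
R_C-R_P\ge c\,\alpha^{k+1}e^{-7\alpha}\int_1^3\mean{\psi(X_r)}\diff r .
\end{equation}

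It remains to compare this integral with $b(g)=\mean u_k\int_0^\infty e^{-\mean u_kr}\,\mean{\psi(X_r)}\diff r$. Let $\chi(X):=\min\{X^2,|X|\}$ and $\Lambda(r):=\mean{\chi(X_r)}$. We have
\[
\tfrac13\chi(X)\le\psi(X)\le e^{\max\{-X,0\}}\chi(X),\qquad
\chi\Big(\sum_{j=1}^m a_j\Big)\le m^2\sum_{j=1}^m\chi(a_j).
\]
For $r\le1$, write $X_r(a)=X_{r+r'}(a)-X_{r'}(a+r)$ and integrate over $r'\in[1,2]$. This gives $\Lambda(r)\le8\int_1^3\Lambda$. Splitting an interval of length $r$ into $\lceil r\rceil$ equal parts then gives $\Lambda(r)\le8\lceil r\rceil^3\int_1^3\Lambda$ for every $r>0$. Since $X_r\ge-\mean u_kr/2$,
\[
b(g)\le\mean u_k\int_0^\infty e^{-\mean u_kr/2}\Lambda(r)\diff r\le C\int_1^3\mean{\psi(X_r)}\diff r .
\]
Combining this with~\eqref{eq:psi} proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:end}]
Take $F=h_n(t)$. For each integer $m\ge1$, the function $\min\{F,m\}$ also has the properties in Proposition~\ref{prop:path}(a), so~\eqref{eq:taylor} holds for it. Up to a constant, $\varphi(F)$ is a nonnegative combination of $F$ and these truncations. This proves (I). For (II), apply~\eqref{eq:taylor} with $u=\E u_i$ and $u+\delta=u_i$, and take expectations. The linear term vanishes.

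The inequality in (III) follows from (II) with $\varphi(m)=m$, by shifting $u_i$ by a uniformly distributed phase, dividing by $t$ and letting $t\to\infty$. For strictness we may assume $i=n$, by symmetry. If $v_n\not\equiv1$, then $B_n>0$, so by Proposition~\ref{prop:loss} the exit profile $g_n=(1+v_n)/2$ gives a strict loss. By concavity, the loss for $v_n$ is at least twice as large.
\end{proof}

We turn to Theorem~\ref{thm:slow}. Let $S_k:=B_1+\dots+B_k$ and $S_0:=0$. We also need the time-reversed version of $y_j$. Let $y_j^*$ be the periodic solution of
\[
\dot y_j^*=\mean u_j(v_{j-1}-g_jy_j^*),\qquad z_j^*:=y_j^*-1 .
\]
Again $|z_j^*|\le1$, and $\mean{g_j(z_j^*)^2}=\mean{v_{j-1}y_j^*}-1$ as in~\eqref{eq:B}. Averaging $\frac{d}{dt}(y_jy_j^*)=\mean u_jv_{j-1}(y_j-y_j^*)$ shows that $\mean{g_j(z_j^*)^2}=B_j$.

The next result replaces the weight $g_j$ in $B_j$ by the sum of all the profiles up to $v_k$.

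\begin{proposition}\label{prop:weight}
Let $1\le k\le n$ and $s:=v_0+\dots+v_k$. Then
\[
Z^2:=\sum_{j=1}^k\mean{s\,\big(z_j^2+(z_j^*)^2\big)}\le CS_k .
\]
\end{proposition}

\begin{proof}
Let $\xi$ be $z_j$ or $z_j^*$, with $j\le k$. Then $|\xi|\le1$, $|\dot\xi|\le Cg_j$ and $\mean{g_j\xi^2}=B_j$. For $1\le l\le k$, Eq.~\eqref{eq:diff}, integration by parts and the Cauchy--Schwarz inequality give
\[
\Big|\mean{(v_l-v_{l-1})\xi^2}\Big|\le C\,\mean{g_j|\xi||z_l|}+C\,\mean{g_l|z_l||\xi|}\le C\sqrt{S_k}\,Z .
\]
The function $s-(k+1)g_j$ is a fixed linear combination of the differences $v_l-v_{l-1}$. Summing over $\xi$ gives $Z^2\le CS_k+C\sqrt{S_k}\,Z$, and the claim follows.
\end{proof}

Fix $2\le k\le n$ and change time so that $v_0+\dots+v_{k-1}\equiv k$. Let
\[
\rho:=z_1^2+\dots+z_{k-1}^2 .
\]
The profiles $v_0,\dots,v_{k-1}$ are now at most $k$, so $\rho$ and $|\dot\rho|$ are at most $C$. There is no such bound on $v_k$. Proposition~\ref{prop:weight}, applied to $k-1$ and to $k$, gives
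\begin{equation}\label{eq:rho}
\mean\rho\le CS_{k-1},\qquad \mean{z_k^2}+\mean{(z_k^*)^2}\le CS_k .
\end{equation}

For $\lambda,\mu\in[0,1]$ and an exit profile $g$, consider the $k$-chain with generator
\begin{equation}\label{eq:family}
L(t)=H(t)+g(t)M_k+\mu\rho(t)L_*,\qquad
H:=\sum_{i<k}v_i^\lambda M_i,\qquad v_i^\lambda:=v_{k-1}+\lambda(v_i-v_{k-1}).
\end{equation}
Thus resets occur at rate $\mu\rho$, that is, when the upstream profiles disagree. Consider also the $(k-1)$-chain with the same clocks $0,\dots,k-1$ and the same resets. Let $\Delta(\lambda,\mu,g)$ be the average entry rate of the $(k-1)$-chain minus that of the $k$-chain. By~\eqref{eq:diff}, for $i<k$ each of the functions $v_i^\lambda-1$ and $v_i-v_{k-1}$ has the form
\begin{equation}\label{eq:small}
\dot a+O(\sqrt\rho),\qquad\text{with $a$ periodic,}\quad |a|\le C\sqrt\rho,\quad|\dot a|\le C .
\end{equation}

The next result is the main estimate. It bounds the effect of synchronizing the upstream profiles and removing the resets.

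\begin{proposition}\label{prop:sync}
There is $\alpha_1>0$, depending only on $n$ and $\mean u_1,\dots,\mean u_n$, such that for $0<\alpha\le\alpha_1$ and $g\in\{v_{k-1},g_k\}$,
\[
|\Delta(1,1,g)-\Delta(0,0,g)|\le C\alpha^{k+1}\sqrt{S_{k-1}S_k}.
\]
\end{proposition}

\begin{proof}
We first move $\lambda$ from $1$ to $0$ with $\mu=1$, and then $\mu$ from $1$ to $0$ with $\lambda=0$. The profiles are fixed, and we allow $\alpha$ in $M_0=\alpha L_0$ to be complex. Steps 1--4 treat the $k$-chain. They apply to the $(k-1)$-chain after deleting all terms that contain $L_k$. We use the $\ell^1$ norm for row vectors and the maximum norm for column vectors.

\emph{Step 1: uniform stability.} Let $\alpha=0$. We claim that, from any state, the chain is empty after one time unit with probability at least $c$.

Suppose that $\mu=1$, and fix a small constant $\delta_0>0$. If $\rho\le\delta_0$ on the whole unit interval, then by~\eqref{eq:small} each $v_i^\lambda$ has integral at least $1/(2k^2)$ on each of the $k^2$ parts. Also $g\ge v_{k-1}/2$. So the interval is clearing with probability at least $c$. If instead $\rho>\delta_0$ somewhere, then $|\dot\rho|\le C$ implies that a reset occurs with probability at least $c$. When $\lambda=0$ and $\mu$ varies, we work in the time in which $v_{k-1}\equiv1$. Then every unit interval is clearing with probability at least $c$. This proves the claim.

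Let $\Phi(t,t')$ be the transition matrix of $\dot p=pL$ from time $t$ to time $t'$. For $\alpha=0$ it is stochastic, and over a unit interval it contracts zero-sum row vectors by a factor $1-c$. By Duhamel's formula, switching on $\alpha$ changes $\Phi$ over at most a unit interval by at most $e^{2k|\alpha|}-1$. Hence there is $\alpha_1>0$ such that, for $|\alpha|\le2\alpha_1$, these matrices have norm at most $2$ and
\begin{equation}\label{eq:decay}
|q\Phi(t,t')|\le Ce^{-c(t'-t)}|q|\qquad\text{for $t'\ge t$ and zero-sum $q$.}
\end{equation}
Starting from the empty state at a time that tends to $-\infty$, we obtain a periodic solution $p(t)$ with sum one and $|p|\le C$. It attracts every solution with sum one, uniformly in $\alpha$. By~\eqref{eq:decay}, $1$ is a simple eigenvalue of $\Phi(0,T)$. So $p$ is analytic in $\alpha$ and differentiable in $\lambda$ or $\mu$.

\emph{Step 2: a derivative formula.} Let $\eta(t):=L(t)h_0=\alpha v_0^\lambda(t)\one\{x_1=0\}$. The average entry rate is $R:=\mean{p\eta}$. Define
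\[
V(t):=h_0+f(t),\qquad f(t):=\int_t^\infty\big(\Phi(t,t')\eta(t')-p(t')\eta(t')\big)\diff t' .
\]
By~\eqref{eq:decay}, $f$ is well defined, periodic and bounded by $C$. Moreover,
\begin{equation}\label{eq:adj}
\dot V+LV=p\eta ,
\end{equation}
and the right-hand side is a \emph{scalar}, that is, it does not depend on the configuration. Let $\partial$ denote the derivative in $\lambda$ or $\mu$. The vector $\partial p$ has sum zero, so averaging $\frac{d}{dt}\big((\partial p)f\big)$ gives $\mean{(\partial p)\eta}=\mean{p(\partial L)f}$. Therefore
\begin{equation}\label{eq:dR}
\partial R=\mean{p(\partial L)V}.
\end{equation}
A time change preserves the mean reset rate. Thus, for $\lambda=0$,
\begin{equation}\label{eq:dmu}
|\partial_\mu R|\le C\mean\rho\le CS_{k-1}.
\end{equation}

\emph{Step 3: comparison with constant rates.} From now on $\mu=1$. Steps 1 and 2 also apply to $L^c:=M_0+\dots+M_k$. They give time-independent $p^c$ and $V^c$ such that $p^cL^c=0$ and $L^cV^c$ is a scalar. Let $\|\cdot\|$ denote the maximum norm modulo scalars, and put $D(t):=|p(t)-p^c|+\|V(t)-V^c\|$. We claim that
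\begin{equation}\label{eq:D}
\mean{D^2}\le CS_k .
\end{equation}

Let $(\zeta,\zeta^*):=(z_k,z_k^*)$ if $g=g_k$, and $(\zeta,\zeta^*):=(0,0)$ if $g=v_{k-1}$. In both cases
\[
\mean u_kg(1+\zeta)-\dot\zeta=\mean u_kg(1+\zeta^*)+\dot\zeta^*=\mean u_kv_{k-1}.
\]
Since $L_k^2=-L_k$, the terms with the possibly large profile $g$ cancel in the following derivatives:
\begin{align*}
\tfrac{d}{dt}\big[p(I-\zeta L_k)\big]&=p(H+\rho L_*)(I-\zeta L_k)+v_{k-1}\,pM_k,\\
\tfrac{d}{dt}\big[(I-\zeta^*L_k)V\big]&=-(I-\zeta^*L_k)(H+\rho L_*)V-v_{k-1}M_kV+\text{scalar}.
\end{align*}
By~\eqref{eq:small}, $H+v_{k-1}M_k=L^c+\dot G+O(\sqrt\rho)$. Here $G(t)$ is a periodic linear combination of the $M_i$, with coefficients that are $O(\sqrt\rho)$ and have derivatives bounded by $C$. Put
\[
q:=p(I-\zeta L_k)(I-G),\qquad W:=(I+G)(I-\zeta^*L_k)V,\qquad \epsilon:=\sqrt\rho+|\zeta|+|\zeta^*| .
\]
Then $q=p+O(\epsilon)$, $W=V+O(\epsilon)$, and
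\[
\dot q=qL^c+O(\epsilon),\qquad \dot W=-L^cW+O(\epsilon)+\text{scalar}.
\]
The vector $q$ has sum one, so the error in its equation has sum zero. The semigroup $e^{rL^c}$ decays exponentially on zero-sum rows, and hence on columns modulo scalars. Variation of constants gives
\[
|q(t)-p^c|+\|W(t)-V^c\|\le C\int_{-\infty}^\infty e^{-c|r|}\epsilon(t+r)\diff r .
\]
Since $\mean{\epsilon^2}\le CS_k$ by~\eqref{eq:rho}, this proves~\eqref{eq:D}.

\emph{Step 4: the derivative in $\lambda$.} Write $[X,Y]:=XY-YX$. For every $i$ we have $p^c[L^c,M_i]V^c=0$. Only the neighbors of $i$ contribute to this commutator. Starting from $i=0$, induction gives
\begin{equation}\label{eq:comm}
p^c[M_i,M_{i+1}]V^c=0\qquad\text{for all $i$.}
\end{equation}
For $i\le k-2$ let $m_i:=pM_iV-p^cM_iV^c$. Then $|m_i|\le CD$, and $\dot m_i=p[L,M_i]V$ by~\eqref{eq:adj}. Since $M_i$ commutes with $M_k$, the profile $g$ does not appear in this derivative, and~\eqref{eq:comm} gives $|\dot m_i|\le C(D+\rho)$. The function $v_i-v_{k-1}$ has mean zero, so~\eqref{eq:dR} gives
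\[
\partial_\lambda R=\sum_{i\le k-2}\mean{(v_i-v_{k-1})\,m_i}.
\]
Insert~\eqref{eq:small}, integrate by parts, and use~\eqref{eq:rho} and~\eqref{eq:D}. This yields
\begin{equation}\label{eq:dlam}
|\partial_\lambda R|\le C\,\mean{\sqrt\rho\,(D+\rho)}\le C\sqrt{S_{k-1}S_k}.
\end{equation}

\emph{Step 5: the power of $\alpha$.} By~\eqref{eq:dmu} and~\eqref{eq:dlam}, applied to both chains, the analytic function $\alpha\mapsto\Delta(1,1,g)-\Delta(0,0,g)$ is bounded by $C\sqrt{S_{k-1}S_k}$ on the disc $|\alpha|<2\alpha_1$.

Start both chains empty. For fixed $t$, the quantity $\E\big[h_0^{(k-1)}(t)-h_0^{(k)}(t)\big]$ extends to an entire function of $\alpha$. By Proposition~\ref{prop:path}(b), the difference vanishes unless clock $0$ rings at least $k+1$ times, and it never exceeds the number of these rings. So this function has a zero of order at least $k+1$ at $\alpha=0$. By Step 1, after division by $t$ it converges uniformly on the disc to $\Delta$. Hence $\Delta(1,1,g)$ and $\Delta(0,0,g)$ also vanish to order at least $k+1$. The Schwarz lemma completes the proof.
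\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Let $R^{(k)}(u)$ be the average entry rate of the $k$-chain under the control $u$, without resets, and let $\Delta_k(u):=R^{(k-1)}(u)-R^{(k)}(u)$. Since $R^{(0)}=\alpha$,
\begin{equation}\label{eq:tele}
R_C-R_P=\sum_{k=1}^n\big(\Delta_k(u)-\Delta_k(\mean u)\big).
\end{equation}
Assume $\alpha\le\min\{\alpha_1,1\}$, and let $k\ge2$. By Proposition~\ref{prop:path}(b), $\Delta_k(u)\ge\Delta(1,1,v_k)$. By Proposition~\ref{prop:taylor}, $\Delta(1,1,g)$ is convex in $g$, because the $(k-1)$-chain and $\rho$ do not depend on $g$. Since $g_k$ is the midpoint of $v_{k-1}$ and $v_k$, Proposition~\ref{prop:sync} gives
\begin{align*}
\Delta_k(u)&\ge2\Delta(1,1,g_k)-\Delta(1,1,v_{k-1})\\
&\ge2\Delta(0,0,g_k)-\Delta(0,0,v_{k-1})-C\alpha^{k+1}\sqrt{S_{k-1}S_k}.
\end{align*}
For $\lambda=\mu=0$, change time so that $v_{k-1}\equiv1$. All upstream rates become constant and $g_k\ge1/2$. Hence $\Delta(0,0,v_{k-1})=\Delta_k(\mean u)$, and Proposition~\ref{prop:loss} gives
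\[
\Delta(0,0,g_k)\ge\Delta_k(\mean u)+c\,\alpha^{k+1}B_k .
\]
Using $\sqrt{S_{k-1}S_k}\le S_{k-1}+\sqrt{S_{k-1}B_k}$ and Young's inequality, we obtain
\begin{equation}\label{eq:level}
\Delta_k(u)-\Delta_k(\mean u)\ge\alpha^{k+1}\big(cB_k-CS_{k-1}\big).
\end{equation}
For $k=1$, Eq.~\eqref{eq:level} follows directly from Propositions~\ref{prop:taylor} and~\ref{prop:loss}, in the time in which $v_0\equiv1$. Substituting in~\eqref{eq:tele} gives
\[
R_C-R_P\ge(c-Cn\alpha)\sum_{k=1}^n\alpha^{k+1}B_k .
\]
This proves~\eqref{eq:main} with $\alpha_0:=\min\{\alpha_1,1,c/(2Cn)\}$ and $c_0:=c/2$. If $R_P=R_C$, then every $B_k$ vanishes, so all profiles coincide. The converse follows from a time change.
\end{proof}

Theorem~\ref{thm:end} also shows that periodic driving at both ends cannot raise the limiting current of the classical phase diagram.

\begin{corollary}
Let all internal rates be constant and equal to one, and fix $\mean u_0=\alpha>0$ and $\mean u_n=\beta>0$. Put $m:=\min\{\alpha,\beta,1/2\}$. The supremum of $R_P$ over all periods and all periodic $u_0,u_n$ with these means converges to $m(1-m)$ as $n\to\infty$.
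\end{corollary}

\begin{proof}
For constant boundary rates the current converges to $m(1-m)$~\cite{DEHP}, which gives the lower bound. By Proposition~\ref{prop:path}(b), $R_P\le R^{(n-1)}(u)$. In the $(n-1)$-chain the exit rate is one and only $u_0$ varies, so Theorem~\ref{thm:end} gives $R^{(n-1)}(u)\le R^{(n-1)}(\mean u)$. The latter converges to $a(1-a)$, where $a:=\min\{\alpha,1/2\}$. By symmetry the same bound holds with $\beta$ in place of $\alpha$.
\end{proof}

The following example shows that the smallness assumption in Theorem~\ref{thm:slow} cannot be dropped. It also shows that assertion (III) of Theorem~\ref{thm:end} fails in general if both ends are modulated.

\begin{example}\label{exa:two}
Let $n=3$, $u_1\equiv9$, $u_2\equiv1$, and
\[
u_0(t)=\varepsilon(1+3\delta\cos\omega t),\qquad u_3(t)=\varepsilon(1-\delta\cos\omega t).
\]
Let $L^c,p^c,V^c$ correspond to the mean rates, and put $J:=3L_0-L_3$. We have $R_P-R_C=\mean{p(L-L^c)V^c}$. For fixed $\varepsilon,\omega>0$, expanding $p$ in $\delta$ gives
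\[
R_P-R_C=\tfrac12\varepsilon^2\delta^2\,\Gamma+o(\delta^2),\qquad
\Gamma:=\operatorname{Re}\big[p^cJ(\mathrm i\omega I-L^c)^{-1}JV^c\big].
\]
Let $\varepsilon\to0$, so that $L^c\to Q:=9L_1+L_2$. The vector $p^c$ concentrates on $000,001,011,111$, and flux balance between particle numbers shows that its limit $\nu$ is uniform on these states. The increments $L_iV^c$ lie in $[0,1]$ by~\eqref{eq:path}. Any limit point $V^0$ of $V^c$, modulo scalars, satisfies $QV^0=0$, and $(L_0+L_3)V^0$ is constant on the four states above. These equations determine $V^0$: in a state with $m$ particles, an entry increases it by $(3-m)/4$, an exit by $m/4$, and internal jumps leave it unchanged.

Let $Y_1,Y_2$ be independent exponential variables with rates $9$ and $1$. Following the internal jumps after one entry or one exit gives
\[
\nu Je^{tQ}JV^0=\text{const}+\tfrac1{16}\big[6\,\mathbb P(Y_1+Y_2>t)-27\,\mathbb P(Y_1>t)-3\,\mathbb P(Y_2>t)\big].
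\]
The constant contributes a purely imaginary term to the resolvent. So $\lim_{\varepsilon\to0}\Gamma$ is the cosine transform of the second term. As $\omega\to0$ this tends to $\frac1{16}\big(\frac{20}3-3-3\big)=\frac1{24}$. Choosing $\omega$, then $\varepsilon$, and then $\delta$ sufficiently small gives $R_P>R_C$.
\end{example}

\section{Discussion}\label{sec:dis}

We proved that the absence of a GOE carries over from the RFM to the stochastic process in two situations: when initiation is sufficiently slow, and when only one end of the chain is modulated. Neither proof needs the stationary distribution, which is unknown for general site-dependent rates.

Eq.~\eqref{eq:taylor} gives the reason for the loss. Useful attempt times at one end fall into classes, and several attempts in one class yield only one extra particle. Modulation concentrates the attempts in some classes at the expense of others. The conclusion is stronger than a comparison of means. By Theorem~\ref{thm:end}(II), extrinsic noise in the initiation rate alone cannot improve the expectation of any nondecreasing concave function of the protein count, at any finite time.

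Theorem~\ref{thm:slow} has two limitations. The threshold $\alpha_0$ is not explicit, and our proof does not keep it bounded away from zero as $n\to\infty$. Example~\ref{exa:two} shows that it must depend on the mean exit rate. Also, the particles occupy one site each, whereas a ribosome covers several codons. Both~\eqref{eq:path} and~\eqref{eq:comm} use the nearest-neighbor structure.

A natural next question concerns long chains in which all internal mean rates equal one and all rates may be modulated. We conjecture that the optimal current still converges to $m(1-m)$, with $m=\min\{\mean u_0,\mean u_n,1/2\}$. We have proved this only when the internal rates are constant.

\end{document}
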